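\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\unif}{\textsf{Unif}}

\title{A pairing proof of Markov's inequality for decreasing discrete densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

Huber (2021) proved that if $X$ has finite mean and a decreasing density on $\{0,1,2,\ldots\}$, then
\[
\prob(X \geq a) \leq \frac{\mean[X]}{2a-1}
\]
for every integer $a \geq 1$, and that the bound is tight. This note proves the inequality with a single termwise comparison, by pairing the values $j$ and $2a-1-j$ in the sum that defines $\mean[X]$. The same comparison gives all cases of equality. Huber also states two forms of a variance bound for unimodal integer valued random variables. One follows from Chebyshev's inequality, and a counterexample is given to the other.

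\section{Introduction}

The usual proof of Markov's inequality $\prob(X \geq a) \leq \mean[X]/a$ discards the contribution to the mean from values below $a$. When the density of $X$ is decreasing, those values are the most likely ones, and keeping them improves the bound by a factor of $2 - 1/a$. This is the main theorem of (Huber 2021), where it is proved by solving an optimization problem over distributions. The proof given here is about as long as that of Markov's inequality itself.

Throughout, the density of an integer valued random variable $X$ is the sequence $p_i = \prob(X=i)$, and \emph{decreasing} means nonincreasing.

\subsection{A typical problem}

The method can be seen in a small case.

\begin{quote}
A random variable $X$ on $\{0,1,2,\ldots\}$ has mean $1$ and a decreasing density. How large can $\prob(X \geq 3)$ be?
\end{quote}

Markov's inequality gives $1/3$. To do better, group the values that add up to $5$. Since $p_2 \geq p_3$ and $p_1 \geq p_4$,
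\begin{align*}
\mean[X] &= (3p_3 + 2p_2) + (4p_4 + p_1) + 5p_5 + 6p_6 + \cdots \\
&\geq 5p_3 + 5p_4 + 5p_5 + 5p_6 + \cdots.
\end{align*}
So $\prob(X \geq 3) \leq 1/5$. This is attained when $p_0 = 2/3$ and $p_1 = \cdots = p_5 = 1/15$.

The continuous counterpart is classical. It is the first moment case of the Narumi--Gauss inequality; see (Klaassen 2024).

\begin{lemma}\label{lem:cont}
If $X$ has finite mean and a decreasing Lebesgue density on $[0,\infty)$, then $\prob(X \geq a) \leq \mean[X]/(2a)$ for all real $a>0$.
\end{lemma}

Two short routes to this lemma are known. The first uses Khintchine's representation of $X$ as a mixture of uniforms, as in (Klaassen 2024). For the discrete form of that representation, see (Jones 2022). Lef\`evre and Loisel (2013) give mixture representations for continuous and discrete multiply monotone distributions, and use monotonicity to strengthen Markov's inequality.

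The second route is smoothing (Huber 2019). For $U \sim \unif([-a,a])$ independent of $X$, one proves separately that
\[
\prob(X \geq a) \leq \prob(X+U \geq a)
\quad\text{and}\quad
\prob(X+U \geq a) \leq \frac{\mean[X]}{2a}.
\]
The first of these steps compares the probabilities of the mirror image intervals $[a-u,a]$ and $[a,a+u]$. That reflection about the threshold is the closest precedent I know for the argument below, which applies it directly to the terms of the mean.

The result to be proved is Theorem 2 of (Huber 2021), including its tightness claim.

\begin{thm}[Huber]\label{thm:main}
Suppose $X$ takes values in $\{0,1,2,\ldots\}$, has finite mean, and satisfies $p_0 \geq p_1 \geq p_2 \geq \cdots$. Then for every integer $a \geq 1$,
\[
\prob(X \geq a) \leq \frac{\mean[X]}{2a-1}.
\]
For each $a$, equality holds for some such $X$ with positive mean.
\end{thm}

Huber's proof starts from a maximizer of the tail probability for a fixed mean. It then takes six lemmas, which use three ways of moving probability mass, the mixture representation, and Lagrange multipliers.

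One can shorten this by adapting either continuous route to the integers, but each needs an intermediate result. With mixtures, one establishes the representation and then verifies the bound for every uniform distribution on $\{0,\ldots,k\}$, which is a quadratic inequality in $k$. Smoothing amounts to writing the mean as a sum of tail probabilities, showing that these form a convex sequence, and averaging the first $2a-1$ of them. The proof in Section 2 needs only the definition of the mean and one comparison for each pair of values. It uses none of the results above.

Since only one inequality is involved, the extremal distributions can be read off from it.

\begin{thm}\label{thm:equal}
For $X$ and $a$ as in Theorem~\ref{thm:main}, equality holds if and only if
\[
p_j = 0 \text{ for all } j \geq 2a
\quad\text{and}\quad
p_1 = \cdots = p_{2a-2},
\]
where the second condition is vacuous for $a=1$. There is such an $X$ with mean $\mu$ if and only if $0 \leq \mu \leq a - 1/2$.
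\end{thm}

Huber (2021) also states a variance bound for unimodal integer valued random variables. Its denominator is $2a-1$ in Theorem 3 of that paper, but $2(a-1/2)^2$ in the abstract and in the proof. The last result settles both forms. It is independent of the first two.

\begin{thm}\label{thm:var}
For every random variable $W$ with finite second moment and every integer $a \geq 1$,
\[
\prob(|W - \mean[W]| \geq a) < \frac{\var(W) + 1/12}{2a-1}.
\]
On the other hand, for $a = 7$ there is an integer valued $W$ with finite support and unimodal density such that
\[
\prob(|W - \mean[W]| \geq a) > \frac{\var(W) + 1/12}{2(a-1/2)^2}.
\]
\end{thm}

\section{Proof of Theorem 1}

\begin{proof}
Set $n = 2a-1$, and note that $p_i = 0$ for $i<0$. As $j$ runs over the integers that are at least $a$, its partner $n-j$ runs over the integers below $a$. Hence
\begin{equation}\label{eq:pair}
\mean[X] = \sum_{j \geq a} \bigl[\,j p_j + (n-j)p_{n-j}\bigr]
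\geq \sum_{j \geq a} n p_j
= n\,\prob(X \geq a).
\end{equation}
The inequality holds term by term. If $j \leq n$, then $0 \leq n-j < j$, so $p_{n-j} \geq p_j$. If $j > n$, the bracket equals $jp_j \geq np_j$.

For tightness, $X \sim \unif(\{0,1,\ldots,n\})$ has $\mean[X] = n/2$ and $\prob(X \geq a) = 1/2$.
\end{proof}

The same line proves Lemma~\ref{lem:cont}. If $f$ is the density, taken to be zero on the negative axis, then pairing $x$ with $2a-x$ gives
\[
\mean[X] = \int_a^\infty \bigl[x f(x) + (2a-x) f(2a-x)\bigr]\,dx \geq \int_a^\infty 2a f(x)\,dx = 2a\,\prob(X \geq a).
\]
This accounts for the two denominators. The reflection that exchanges the tail with its complement is centered at $a$ on the real line, and at $a - 1/2$ on the integers.

\section{Proof of Theorem 2}

\begin{proof}
Keep $n = 2a-1$. Both sums in \eqref{eq:pair} converge, so they are equal exactly when they agree term by term, that is, when
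\[
(n-j)(p_{n-j} - p_j) = 0 \quad\text{for all } j \geq a.
\]
For $j>n$ this says $p_j = 0$, and for $j=n$ it is automatic. The remaining indices $a \leq j \leq n-1$ occur only when $a \geq 2$. The condition at $j = n-1$ is $p_1 = p_{n-1}$. By monotonicity it is equivalent to $p_1 = \cdots = p_{n-1}$, which implies the conditions at the other remaining indices. This proves the first claim.

If equality holds, then $X \leq n$ with probability one, and so
\[
\prob(X \geq a) = \sum_{j=a}^n p_j \leq \sum_{j=a}^n p_{n-j} = \prob(X < a).
\]
Therefore $\mean[X] = n\,\prob(X \geq a) \leq n/2 = a - 1/2$.

Conversely, given $0 \leq \mu \leq n/2$, draw $X$ from $\unif(\{0,\ldots,n\})$ with probability $2\mu/n$, and otherwise set $X=0$. (This mixture appears in (Huber 2021).) Its density is decreasing, its mean is $\mu$, and $\prob(X \geq a) = \mu/n$.
\end{proof}

With $a=3$ and $\mu=1$, the mixture is the extremal distribution in the opening problem.

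\section{Proof of Theorem 3}

\begin{proof}
Since $a^2 \geq 2a-1 > 0$, Chebyshev's inequality gives
\[
\prob(|W - \mean[W]| \geq a) \leq \frac{\var(W)}{a^2} < \frac{\var(W) + 1/12}{2a-1}.
\]

For the second claim, let $\prob(W=0) = 1/3$ and $\prob(W=i) = 1/30$ for $i \in \{1,\ldots,20\}$. This density is unimodal on the integers, with mode $0$. Its mean and variance are
\[
\mean[W] = \frac{210}{30} = 7,
\qquad
\var(W) = \frac{2870}{30} - 49 = \frac{140}{3}.
\]
The event $|W-7| \geq 7$ consists of the value $0$ and the seven values $14,\ldots,20$. Hence
\[
\prob(|W-7| \geq 7) = \frac{17}{30} = 0.5666\ldots,
\qquad\text{while}\qquad
\frac{\var(W)+1/12}{2(7-1/2)^2} = \frac{187}{338} = 0.5532\ldots. \qedhere
\]
\end{proof}

\section*{References}

Huber, M. 2019. ``Halving the Bounds for the Markov, Chebyshev, and Chernoff Inequalities Using Smoothing.'' \emph{American Mathematical Monthly} 126 (10): 915--27. arXiv:1803.06361.

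Huber, M. 2021. ``Tail Inequalities for Restricted Classes of Discrete Random Variables.'' arXiv:2101.03452.

Jones, M. C. 2022. ``On Uniform and $\alpha$-Monotone Discrete Distributions.'' \emph{REVSTAT -- Statistical Journal} 20 (4): 449--62.

Klaassen, C. A. J. 2024. ``A Markovian Gauss Inequality for Asymmetric Deviations from the Mode of Symmetric Unimodal Distributions.'' \emph{Theory of Probability and Mathematical Statistics} 111: 9--19. arXiv:2312.06606.

Lef\`evre, C., and S. Loisel. 2013. ``On Multiply Monotone Distributions, Continuous or Discrete, with Applications.'' \emph{Journal of Applied Probability} 50 (3): 827--47.

\end{document}
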